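\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, mathtools, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SOL}{SOL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ero}{\mathbf{E_0^{r}}}
\newcommand{\Er}{\mathbf{E^{r}}}

\begin{document}
\title{On the matrices processed by Lemke's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we characterize the matrices $A$ for which Lemke's algorithm solves every feasible linear complementarity problem with every positive covering vector, assuming only that $A$ is nondegenerate or, more generally, satisfies Eaves's condition $\mathbf{L_2}$. They are the relatively semimonotone matrices, namely those for which $A^Ty\le 0$ whenever $y\ge0$ and $A^Ty$ is negative on the support of $y$. For arbitrary matrices this condition is necessary and its strict version is sufficient. For symmetric matrices the strict version is necessary and sufficient. We also prove that an arbitrary matrix $A$ is relatively semimonotone if and only if $A+D$ is a $\mathbf{Q_0}$-matrix for every positive diagonal matrix $D$. As an application, every $n\times n$ (strictly) semimonotone matrix of exact order $k$, $1\le k<n$, is a $\mathbf{Q_0}$-matrix processed by Lemke's algorithm.
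\end{abstract}

\maketitle

\section{Introduction}

Semimonotone matrices, which send no nonzero nonnegative vector to a vector that is negative throughout its support, owe much of their importance to Lemke's algorithm \cite{Lemke} for the linear complementarity problem (LCP). This algorithm may stop on a ray even though the problem has a solution, and the search for matrices that exclude such failures has been a major theme of the subject (see \cite{AV,CPS}). After the work of Lemke and of Cottle and Dantzig \cite{CD68}, Eaves \cite{Eaves} proved that the algorithm solves every feasible problem whose matrix is semimonotone and satisfies a condition $\mathbf{L_2}$. The latter is automatic when all principal minors are nonzero. Eaves's class contains the sufficient matrices \cite{ACV}, and Garcia \cite{Garcia} and Todd \cite{Todd} gave extensions that depend on the covering vector. Aganagi\'c and Cottle \cite{AC} showed that a $\mathbf{P_0}$-matrix is processed precisely when it is a $\mathbf{Q_0}$-matrix. Semimonotonicity is not necessary, however, since all $\mathbf{Z}$-matrices are processed \cite{Rao,Saigal}. To our knowledge, no necessary and sufficient condition has been available, even for nondegenerate matrices.

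A natural test case is provided by matrices that fail to be semimonotone in a uniform way. These are the almost semimonotone matrices of Tsatsomeros and Wendler \cite{TW,Wendler} and, more generally, the semimonotone matrices of exact order $k$ of Chauhan and Dubey \cite{CD}. It is shown in \cite{CD} that a $3\times3$ semimonotone matrix of exact order $2$ is a $\mathbf{Z}$-matrix, and therefore a $\mathbf{Q_0}$-matrix, but that larger ones need not be $\mathbf{Z}$-matrices. So neither Eaves's theorem nor the theory of $\mathbf{Z}$-matrices applies to them. It turns out that semimonotone matrices, $\mathbf{Z}$-matrices and the matrices of exact order $k<n$ have the following property in common:
\begin{equation}\label{eq:intro}
y\ge 0\ \text{ and }\ (A^Ty)_i<0\ \text{ whenever } y_i>0\qquad\Longrightarrow\qquad A^Ty\le 0 .
\end{equation}
In words, every vector that refutes the semimonotonicity of $A^T$ is a Farkas multiplier for the constraints of the LCP. We call such matrices relatively semimonotone.

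Our main result is that \eqref{eq:intro} is the exact replacement for semimonotonicity in Eaves's theorem. For $A\in\mathbf{L_2}$, and so for every nondegenerate matrix and every $\mathbf{R_0}$-matrix, Lemke's algorithm solves all feasible problems with all positive covering vectors if and only if \eqref{eq:intro} holds (Theorem~\ref{thm:main}). For arbitrary matrices, \eqref{eq:intro} describes the closure of the class so processed. It is also equivalent to a property that mentions no algorithm: $A+D\in\mathbf{Q_0}$ for every positive diagonal matrix $D$ (Theorem~\ref{thm:equiv}). For symmetric matrices we obtain a characterization with no further assumption (Theorem~\ref{thm:symmetric}). The matrices left undecided are all nonsymmetric and have a vanishing principal minor (Remark~\ref{rem:open}). Finally, we extend the $\mathbf{Q_0}$-property found in \cite{CD} from $(n,k)=(3,2)$ to all $1\le k<n$.

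Adler and Verma \cite{AV} observe that almost all known classes rule out the secondary rays on which the artificial variable increases. Under \eqref{eq:intro} such rays can exist for feasible problems, and the difficulty is to show that the algorithm never reaches one. We use the LCP degree of \cite{HS,Gowda}, but apply it to the \emph{transpose of the principal submatrix indexed by the current support}. This integer is constant along the path. It equals $1$ at the start, and it would equal $0$ on a terminal ray.

Section~\ref{sec:prelim} fixes the notation and recalls the results we need. Section~\ref{sec:main} introduces relatively semimonotone matrices and proves the characterization theorems. Section~\ref{sec:exact} applies them to semimonotone matrices of exact order $k$.

\section{Preliminaries}\label{sec:prelim}

All matrices and vectors are real, and inequalities between them are entrywise. We write $e$ for a vector of ones, $e_j$ for the $j$th unit vector, and $\supp x=\{i: x_i\ne0\}$. The complement of $\alpha\subseteq\{1,\dots,n\}$ is $\bar\alpha$, and $A_{\alpha\beta}$ is the submatrix of $A=(a_{ij})$ with row set $\alpha$ and column set $\beta$. A vector indexed by $\alpha$ is identified with its extension by zeros. A positive diagonal matrix is a diagonal matrix with positive diagonal entries.

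\smallskip

Given $A\in\R^{n\times n}$ and $q\in\R^n$, LCP$(q,A)$ asks for $z\ge0$ such that $w=q+Az\ge0$ and $z^Tw=0$. Its solution set is $\SOL(q,A)$, and the problems LCP$(q_\alpha,A_{\alpha\alpha})$ are its \emph{principal subproblems}. We call $q$ \emph{feasible} for $A$ if $q+Az\ge0$ for some $z\ge0$, and \emph{strictly feasible} if $q>q'$ for some feasible $q'$. Put
\[
Y(A)=\{y\ge 0: A^Ty\le 0\}.
\]
By Farkas' lemma, $q$ is feasible if and only if $y^Tq\ge0$ for all $y\in Y(A)$. Hence $y^Tq>0$ if $q$ is strictly feasible and $0\neq y\in Y(A)$.

\smallskip

$\mathbf{Z}$, $\mathbf{Q_0}$, $\mathbf{R_0}$ and $\mathbf{L_2}$-matrices: We write $A\in\mathbf{Z}$ if $a_{ij}\le0$ for $i\ne j$, $A\in\mathbf{Q_0}$ if $\SOL(q,A)\ne\emptyset$ for every feasible $q$, and $A\in\mathbf{R_0}$ if $\SOL(0,A)=\{0\}$. We write $A\in\mathbf{L_2}$ if for each nonzero $x\in\SOL(0,A)$ there are nonnegative diagonal matrices $\Lambda,\Omega$ with $\Omega x\ne0$ and $(\Lambda A+A^T\Omega)x=0$. A matrix is \emph{nondegenerate} if all its principal minors are nonzero. Nondegenerate matrices belong to $\mathbf{R_0}$, and $\mathbf{R_0}\subseteq\mathbf{L_2}$.

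\smallskip

Semimonotone and almost semimonotone matrices: A matrix $A$ is \emph{semimonotone} (resp., \emph{strictly semimonotone}) if every $0\ne x\ge0$ has an index $i\in\supp x$ with $(Ax)_i\ge0$ (resp., $(Ax)_i>0$). These classes are denoted by $\mathbf{E_0}$ and $\mathbf{E}$. Both properties pass to principal submatrices, $\mathbf{E_0}$ is closed, $\mathbf{E}$ is open, and $A+\varepsilon I\in\mathbf{E}$ for $A\in\mathbf{E_0}$ and $\varepsilon>0$. Note also that
\begin{equation}\label{eq:positiveq}
q>0,\quad 0\ne z\in\SOL(q,A),\quad \sigma=\supp z\qquad\Longrightarrow\qquad A_{\sigma\sigma}\notin\mathbf{E_0}.
\end{equation}
A matrix outside $\mathbf{E_0}$ with all proper principal submatrices in $\mathbf{E_0}$ is \emph{almost semimonotone}.

\begin{theorem}[\cite{TW}, Theorem 3.1 and Corollary 5.4]\label{thm:TW}
The classes $\mathbf{E_0}$ and $\mathbf{E}$ are invariant under transposition. An almost semimonotone matrix is invertible, and its inverse is nonpositive.
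\end{theorem}

For $B\in\mathbf{R_0}$, the \emph{degree} $\deg B$ is the local Brouwer degree of $z\mapsto\min(z,Bz)$ at the origin. The empty matrix has determinant $1$ and degree $1$.

\begin{theorem}[\cite{CPS}, Section 6.1; \cite{Gowda,HS}]\label{thm:degree}
Let $B\in\mathbf{R_0}$. Then the following hold:
\begin{itemize}
\item[(a)] The degree is constant along continuous paths in $\mathbf{R_0}$, and $\deg(B\oplus I)=\deg B$.
\item[(b)] For every $q$, the map $z\mapsto\min(z,q+Bz)$ has Brouwer degree $\deg B$ over $0$ on each bounded open set containing $\SOL(q,B)$. In particular, $\deg B=0$ if $\SOL(q,B)=\emptyset$ for some $q$.
\item[(c)] Suppose that each $z\in\SOL(q,B)$ satisfies $z+q+Bz>0$ and $\det B_{\sigma\sigma}\ne0$, where $\sigma=\supp z$. Then $\deg B$ is the sum of $\sgn\det B_{\sigma\sigma}$ over these solutions.
\end{itemize}
\end{theorem}

Lemke's algorithm uses a \emph{covering vector} $d>0$ and moves in the set
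\[
\Gamma(q,d)=\{(t,z): t\ge0,\ z\in\SOL(q+td,A)\}.
\]
For $q\ge0$ it returns $z=0$. Otherwise we run it with the lexicographic rule for ties, and stop it as soon as $t=0$. The next theorem contains all that we use about the algorithm.

\begin{theorem}[\cite{Lemke}; \cite{CPS}, Sections 4.4 and 4.9]\label{thm:Lemke}
Let $q\not\ge0$ and $d>0$. Lemke's algorithm traces a polygonal path in $\Gamma(q,d)$ that has finitely many edges and starts at a point with $z=0$. Either the path ends at a point with $t=0$, which solves LCP$(q,A)$, or $t>0$ on the whole path and the last edge is a ray
\begin{equation}\label{eq:ray}
\{(\bar t,\bar z)+\lambda(\tau,x):\lambda\ge0\},\qquad \tau\ge0,\quad 0\ne x\ge0 .
\end{equation}
\end{theorem}

We call the ray \eqref{eq:ray} \emph{rising} if $\tau>0$ and \emph{level} if $\tau=0$. We call $A$ \emph{processable} if Lemke's algorithm ends with a solution for every feasible $q$ and every $d>0$. For such a matrix, termination on a ray proves infeasibility, and $A\in\mathbf{Q_0}$. Changing $d$ amounts to rescaling the rows of $(q,A)$. So processability also means that the standard algorithm, with $d=e$, works under every positive scaling of the rows.

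\section{Relatively Semimonotone Matrices}\label{sec:main}

This section contains the main results. We first define the two classes that appear in them.

\begin{definition}\label{def:rel}
A matrix $A\in\R^{n\times n}$ is \emph{relatively semimonotone} (resp., \emph{strictly relatively semimonotone}) if $A^Ty\le0$ for every $y\ge0$ that satisfies $(A^Ty)_i<0$ (resp., $(A^Ty)_i\le0$) for all $i\in\supp y$.
\end{definition}

These classes are denoted by $\Ero$ and $\Er$, respectively. Clearly $\Er\subseteq\Ero$, and
\begin{equation}\label{eq:cones}
A\in\Er\quad\Longleftrightarrow\quad Y(A_{\alpha\alpha})\subseteq Y(A)\ \text{ for every }\alpha .
\end{equation}

\begin{example}\label{ex:small}
Let
\[
A=\begin{bmatrix}-1&-2\\ 1&1\end{bmatrix}\quad\text{and}\quad B=\begin{bmatrix}-1&1\\0&-1\end{bmatrix}.
\]
The matrix $A$ is in $\Er$, although it is neither semimonotone nor a $\mathbf{Z}$-matrix. The vector $y=e_1$ shows that $A^T$ and $B$ are not in $\Ero$. For $q=(-1,1)^T$ and $d=e$, Lemke's algorithm applied to LCP$(q,B)$ ends on a rising ray and misses the solution $e_2$.
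\end{example}

\begin{remark}
By Theorem~\ref{thm:TW}, we have $\mathbf{E_0}\subseteq\Ero$ and $\mathbf{E}\subseteq\Er$, since only $y=0$ has to be tested. We have $\mathbf{Z}\subseteq\Er$, since $(A^Ty)_j\le0$ whenever $A\in\mathbf{Z}$, $y\ge0$ and $y_j=0$. The class $\Ero$ also contains the positive subdefinite matrices of \cite{CHLS}, for which $y^TAy<0$ implies $A^Ty\le0$ or $A^Ty\ge0$.
\end{remark}

\begin{proposition}\label{prop:basic}
The following statements hold:
\begin{itemize}
\item[(a)] Principal submatrices of a matrix in $\Ero$ (resp., $\Er$) are in $\Ero$ (resp., $\Er$).
\item[(b)] If $A\in\Ero$ and $D$ is a positive diagonal matrix, then $A+D\in\Er$.
\item[(c)] $\Ero$ is the closure of $\Er$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows by extending $y$ by zeros. For (b), let $y\ge0$ be such that $(A+D)^Ty$ is nonpositive on $\supp y$. Then $A^Ty$ is negative on $\supp y$, so $A^Ty\le0$. Outside $\supp y$ the vectors $(A+D)^Ty$ and $A^Ty$ agree, and hence $(A+D)^Ty\le0$.

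For (c), note that $A\notin\Ero$ if and only if there are $y\ge0$ and an index $j$ such that
\begin{equation}\label{eq:violation}
(A^Ty)_\alpha<0\quad\text{and}\quad (A^Ty)_j>0,\qquad\text{where }\alpha=\supp y .
\end{equation}
For fixed $y$ and $j$ this is an open condition on $A$. So $\Ero$ is closed, and (c) follows from (b).
\end{proof}

\subsection{An Invariant of Lemke's Path}

In this subsection, we prove the sufficiency of our conditions. The following lemma is the key step.

\begin{lemma}\label{lem:key}
Let $M\in\Er$, let $p$ be strictly feasible for $M$, and let $z\in\SOL(p,M)$. Put $w=p+Mz$ and $\sigma=\supp z$. If $\alpha\supseteq\sigma$ and $w_\alpha=0$, then $M_{\alpha\alpha}^T$ and $M_{\sigma\sigma}^T$ are $\mathbf{R_0}$-matrices, and
\[
\deg M_{\alpha\alpha}^T=\deg M_{\sigma\sigma}^T .
\]
\end{lemma}

\begin{proof}
For $0\le s\le1$, define a matrix $B_s$, acting on vectors $y$ supported in $\alpha$, by
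\[
(B_sy)_i=\begin{cases}(M^Ty)_i, & i\in\sigma,\\ (1-s)(M^Ty)_i+sy_i, & i\in\alpha\setminus\sigma.\end{cases}
\]
We claim that $B_s\in\mathbf{R_0}$. Let $y\in\SOL(0,B_s)$ and $i\in\supp y$, so that $(B_sy)_i=0$. If $i\in\sigma$, then $(M^Ty)_i=0$. If $i\notin\sigma$, then necessarily $s<1$ and $(M^Ty)_i\le0$. Since $M\in\Er$, it follows that $y\in Y(M)$. On the other hand, $(M^Ty)_\sigma=(B_sy)_\sigma\ge0$. Thus $(M^Ty)_\sigma=0$. Together with $w_\alpha=0$, this gives
\[
y^Tp=y^Tw-z^TM^Ty=0 .
\]
As $p$ is strictly feasible, $y=0$. This proves the claim.

Now $B_0=M_{\alpha\alpha}^T$, and $B_1=\begin{bmatrix}M_{\sigma\sigma}^T&C\\0&I\end{bmatrix}$ for some block $C$. Whatever $C$ is, a matrix of this form is in $\mathbf{R_0}$ exactly when $M_{\sigma\sigma}^T$ is. So $M_{\sigma\sigma}^T\in\mathbf{R_0}$, and $C$ can be shrunk to zero within $\mathbf{R_0}$. Theorem~\ref{thm:degree}(a) completes the proof.
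\end{proof}

\begin{theorem}\label{thm:sufficient}
Let $A\in\R^{n\times n}$, let $q$ be feasible for $A$, and let $d>0$. Then the following hold:
\begin{itemize}
\item[(a)] If $A\in\Er$, then Lemke's algorithm ends with a solution of LCP$(q,A)$.
\item[(b)] If $A\in\Ero$, then Lemke's algorithm does not end on a rising ray.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the algorithm ends on the ray \eqref{eq:ray}, with $\tau>0$ in case (b). Let $\Pi$ be the part of the path from its starting point to $(\bar t+\tau,\bar z+x)$. It is compact and connected, and $t>0$ on it. We may therefore choose $\varepsilon$ such that
\[
\varepsilon z<td\ \text{ for all }(t,z)\in\Pi,\qquad \varepsilon x\le\tau d,
\]
with $\varepsilon=0$ in case (a) and $\varepsilon>0$ in case (b). By Proposition~\ref{prop:basic}(b), the matrix $M=A+\varepsilon I$ is in $\Er$ in both cases. Moreover, $q$ is feasible for $M$.

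Let $(t,z)\in\Pi$ and $w=q+td+Az$. Then $w=p+Mz$, where $p=q+td-\varepsilon z>q$. So $p$ is strictly feasible for $M$, and $z\in\SOL(p,M)$. By Lemma~\ref{lem:key}, we can define
\[
\delta(t,z)=\deg M_{\sigma\sigma}^T,\qquad \sigma=\supp z .
\]
Let $(t',z')\in\Pi$ be close enough to $(t,z)$, and put $w'=q+t'd+Az'$ and $\alpha=\supp z'$. Then $\alpha\supseteq\sigma$ and $\supp w'\supseteq\supp w$. Since $w'_\alpha=0$, we get $w_\alpha=0$, and Lemma~\ref{lem:key} gives $\delta(t',z')=\delta(t,z)$. Thus $\delta$ is locally constant on $\Pi$. The path starts at $z=0$, so $\delta=1$ throughout $\Pi$.

Finally, let $\beta=\supp(\bar z+x)$. This is the support of $\bar z+\lambda x$ for every $\lambda>0$, so complementarity along the ray gives $(\tau d+Ax)_\beta=0$. Therefore
\[
M_{\beta\beta}x_\beta=(\varepsilon x-\tau d)_\beta\le0 ,
\]
that is, $x_\beta$ is a nonzero element of $Y(M_{\beta\beta}^T)$. Hence $-e$ is not feasible for $M_{\beta\beta}^T$. By Theorem~\ref{thm:degree}(b), $\delta=0$ at the end of $\Pi$, which is a contradiction.
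\end{proof}

Cottle \cite{Cottle} showed that the strictly semimonotone matrices are those whose principal subproblems are always solvable. The next result is the counterpart for problems that need not be feasible. In particular, feasibility implies solvability as soon as it is inherited by principal subproblems.

\begin{corollary}\label{cor:hereditary}
For $A\in\R^{n\times n}$, the following statements are equivalent:
\begin{itemize}
\item[(a)] $A\in\Er$.
\item[(b)] Whenever LCP$(q,A)$ is feasible, all its principal subproblems are solvable.
\item[(c)] Whenever LCP$(q,A)$ is feasible, so are all its principal subproblems.
\item[(d)] Whenever LCP$(q,A)$ is solvable, so are all its principal subproblems.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (a), and let $q$ be feasible. By \eqref{eq:cones} and Farkas' lemma, $q_\alpha$ is feasible for $A_{\alpha\alpha}$. As $A_{\alpha\alpha}\in\Er$, Theorem~\ref{thm:sufficient}(a) gives (b). Clearly (b) implies (c) and (d).

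Assume (c) or (d), and let $y\in Y(A_{\alpha\alpha})$. For any $j$, the problem with $q=-Ae_j$ has the solution $e_j$. So $q_\alpha$ is feasible for $A_{\alpha\alpha}$, and $(A^Ty)_j=-y^Tq\le0$. Now (a) follows from \eqref{eq:cones}.
\end{proof}

\subsection{Characterization of Processable Matrices}

We now turn to necessity. The next lemma confines the algorithm to an infeasible principal subproblem of a feasible problem.

\begin{lemma}\label{lem:trap}
Let $y\ge0$ have support $\alpha$, and let $(A^Ty)_\alpha\le0$ and $(A^Ty)_j>0$. Put
\[
\Sigma=\{(t,z): t\ge0,\ z\ge0,\ z_{\bar\alpha}=0,\ (-Ae_j+te+Az)_\alpha\ge0\}.
\]
Suppose that $Az\ge-c(1+t)e$ on $\Sigma$ for some constant $c$. Then there are a feasible $q$ and a vector $d>0$ for which Lemke's algorithm ends on a ray contained in $\Sigma$.
\end{lemma}

\begin{proof}
Choose $L$ larger than $c$ and than every $|a_{ij}|$. Put $q_\alpha=-(Ae_j)_\alpha$, $d_\alpha=e$, and $q_i=d_i=L$ for $i\notin\alpha$. Then $q+Ae_j\ge0$, so $q$ is feasible. Also $y^Tq<0$, so $q\not\ge0$. For $(t,z)\in\Sigma$, the vector $w=q+td+Az$ satisfies
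\begin{equation}\label{eq:trap}
0\le y^Tw=-(A^Ty)_j+t\,y^Te+(A^Ty)^Tz ,
\end{equation}
which forces $t>0$. Moreover, $w_i\ge(L-c)(1+t)>0$ for $i\notin\alpha$.

It follows that a point of $\Gamma(q,d)$ lies in $\Sigma$ if and only if $z_{\bar\alpha}=0$, and also if and only if $w_{\bar\alpha}>0$. So $\Gamma(q,d)\cap\Sigma$ is both closed and open in $\Gamma(q,d)$. Lemke's path is connected and starts at $z=0$. It therefore stays in $\Sigma$ and never reaches $t=0$.
\end{proof}

The following result holds with no assumption on the matrix.

\begin{theorem}\label{thm:equiv}
For $A\in\R^{n\times n}$, the following statements are equivalent:
\begin{itemize}
\item[(a)] $A\in\Ero$.
\item[(b)] Lemke's algorithm never ends on a rising ray when $q$ is feasible and $d>0$.
\item[(c)] $A+D$ is processable for every positive diagonal matrix $D$.
\item[(d)] $A+D\in\mathbf{Q_0}$ for every positive diagonal matrix $D$.
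\end{itemize}
In particular, every processable matrix is relatively semimonotone.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sufficient} and Proposition~\ref{prop:basic}(b), statement (a) implies (b) and (c). Clearly (c) implies (d). Suppose now that (a) fails, and take $y$, $\alpha$ and $j$ as in \eqref{eq:violation}. We show that (b) and (d) fail.

Since $(A^Ty)_\alpha<0$, multiplying the last inequality in the definition of $\Sigma$ by $y_\alpha^T$, as in \eqref{eq:trap}, gives a constant $c_1$ with $\|z\|_1\le c_1t$ on $\Sigma$. Hence Lemma~\ref{lem:trap} applies. The resulting ray lies in $\Sigma$, so $0<\|x\|_1\le c_1\tau$. It is a rising ray, and (b) fails.

Next, choose $\varepsilon>0$ so small that $v=A^Ty+\varepsilon y$ is negative on $\alpha$. Take $c_2,c_3>0$ with $v_\alpha\le-c_2e$ and $v\le c_3e$, and let $a$ be the largest absolute value of an entry of $A$. Let $D$ have diagonal entries $\varepsilon$ on $\alpha$ and $L$ on $\bar\alpha$, where $L>na(c_2+c_3)/c_2$. Put $M=A+D$, so that $M^Ty=v$. Define $q_i=-a_{ij}$ for $i\in\alpha$ and $q_i=|a_{ij}|$ for $i\notin\alpha$. Then $q+Me_j\ge0$, so $q$ is feasible for $M$.

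Suppose that $z\in\SOL(q,M)$. If $i\notin\alpha$ and $z_i>0$, then $Lz_i=-q_i-(Az)_i\le a\|z\|_1$. Hence $\|z_{\bar\alpha}\|_1\le na\|z\|_1/L$, and
\[
v^Tz\le-c_2\|z\|_1+(c_2+c_3)\|z_{\bar\alpha}\|_1\le0 .
\]
This gives $y^T(q+Mz)\le y^Tq=-(A^Ty)_j<0$, which is impossible. So $M\notin\mathbf{Q_0}$, and (d) fails.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $A\in\mathbf{L_2}$; for instance, let $A$ be nondegenerate or an $\mathbf{R_0}$-matrix. Then Lemke's algorithm solves LCP$(q,A)$ for every feasible $q$ and every covering vector $d>0$ if and only if $A$ is relatively semimonotone.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:equiv}, it remains to show that a level ray can occur only if $q$ is infeasible. This step is Eaves's \cite{Eaves}, and we repeat it for completeness. Let $\tau=0$ in \eqref{eq:ray}, and put $\bar w=q+\bar td+A\bar z$. Then $x\in\SOL(0,A)$, and $x_i\bar w_i=\bar z_i(Ax)_i=0$ for all $i$. Take $\Lambda,\Omega$ as in the definition of $\mathbf{L_2}$, and put $y=\Omega x\neq0$. Then $A^Ty=-\Lambda Ax\le0$, and
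\[
y^T(q+\bar td)=y^T\bar w+\bar z^T\Lambda Ax=0 .
\]
Since $\bar t>0$, we have $y^Tq<0$ with $y\in Y(A)$. So $q$ is infeasible.
\end{proof}

For nondegenerate matrices, the condition reduces to a finite sign test. Whenever $A_{\alpha\alpha}$ is invertible and $i\in\alpha$, let $y^{\alpha,i}$ be the vector defined by
\begin{equation}\label{eq:yai}
\supp y^{\alpha,i}\subseteq\alpha,\qquad (A^Ty^{\alpha,i})_\alpha=-e_i .
\end{equation}
Its entries on $\alpha$ form the row of $-A_{\alpha\alpha}^{-1}$ indexed by $i$.

\begin{corollary}\label{cor:test}
For a nondegenerate matrix $A$, the following statements are equivalent:
\begin{itemize}
\item[(a)] $A$ is processable.
\item[(b)] $A\in\Er$.
\item[(c)] For every $\alpha$, if a row of $A_{\alpha\alpha}^{-1}$ is nonpositive, then the same row of $A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}$ is nonnegative.
\end{itemize}
\end{corollary}

\begin{proof}
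$(a)\Leftrightarrow(b)$. One direction is Theorem~\ref{thm:sufficient}(a). For the other, let $A$ be processable, so that $A\in\Ero$. Let $y\ge0$ have support $\alpha$ and satisfy $(A^Ty)_\alpha\le0$. Choose $v$ supported in $\alpha$ with $(A^Tv)_\alpha=-e$. Definition~\ref{def:rel} gives $A^T(y+\varepsilon v)\le0$ for small $\varepsilon>0$, and hence $A^Ty\le0$.

$(b)\Leftrightarrow(c)$. Statement (c) says that $y^{\alpha,i}\ge0$ implies $A^Ty^{\alpha,i}\le0$, so it follows from (b). Conversely, assume (c). We prove the inclusion in \eqref{eq:cones} by induction on $|\alpha|$. It suffices to consider a vector $y$ that spans an extreme ray of the pointed cone $Y(A_{\alpha\alpha})$. If its support $\beta$ is smaller than $\alpha$, then $y\in Y(A_{\beta\beta})\subseteq Y(A)$. Otherwise $|\alpha|-1$ entries of $(A^Ty)_\alpha$ vanish. Then $y$ is a positive multiple of some $y^{\alpha,i}$, and (c) applies.
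\end{proof}

\begin{remark}
Condition (c) concerns rows of the principal pivot transforms of $A$. Murthy, Parthasarathy and Sriparna \cite{MPS97} obtained the $\mathbf{Q_0}$-property from a stronger requirement, namely that each row of each such transform be nonpositive as soon as its diagonal entry is. The extreme rays of $Y(A)$ correspond to the facets of the cone of feasible vectors, whose labelling was related to $\mathbf{Q_0}$ by Doverspike and Lemke \cite{DL}.
\end{remark}

The closure and the interior of the processable class can be described exactly.

\begin{corollary}\label{cor:topology}
In $\R^{n\times n}$, the following statements hold:
\begin{itemize}
\item[(a)] The closure of the set of processable matrices is $\Ero$.
\item[(b)] All matrices in some neighborhood of $A$ are processable if and only if every $0\ne y\ge0$ with $(A^Ty)_\alpha\le0$, where $\alpha=\supp y$, satisfies $(A^Ty)_j<0$ for all $j\notin\alpha$.
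\end{itemize}
\end{corollary}

\begin{proof}
The processable matrices lie between $\Er$ and $\Ero$, so (a) follows from Proposition~\ref{prop:basic}(c).

The condition in (b) fails precisely when there are $j$ and $y\ge0$ with $e^Ty=1$, $y_j=0$, $(A^Ty)_j\ge0$ and $y_i(A^Ty)_i\le0$ for all $i$. By compactness, the matrices satisfying the condition form an open set. This set is contained in $\Er$. If the condition fails, then the same $y$ and $j$ satisfy \eqref{eq:violation} for $A-\varepsilon I+\varepsilon ee_j^T$, for every $\varepsilon>0$.
\end{proof}

\subsection{Symmetric Matrices}

For a symmetric matrix, LCP$(q,A)$ describes the Karush--Kuhn--Tucker points of a possibly nonconvex quadratic function on the nonnegative orthant. In this case the hypothesis $\mathbf{L_2}$ can be dropped.

\begin{theorem}\label{thm:symmetric}
A symmetric matrix is processable if and only if it is strictly relatively semimonotone.
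\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:sufficient}(a). Suppose that $A=A^T$ is processable but $A\notin\Er$. By Theorem~\ref{thm:equiv}, $A\in\Ero$. Among the vectors $y\ge0$ for which $Ay$ is nonpositive on $\supp y$ but $Ay\not\le0$, choose one with minimal support $\alpha$. Fix $j$ with $(Ay)_j>0$.

\smallskip
\noindent\textbf{Step 1:} \emph{The null space of $A_{\alpha\alpha}$ is spanned by a vector $u\ge0$ with support $\alpha$, and $(Au)_j>0$.}

No vector $v$ satisfies $A_{\alpha\alpha}v<0$, for then $y+\varepsilon v$ would satisfy \eqref{eq:violation} for small $\varepsilon>0$. By Gordan's theorem and symmetry, $A_{\alpha\alpha}$ has a null vector $u$ with $0\ne u\ge0$. Let $u$ be any such vector, and take the largest $s>0$ with $y-su\ge0$. The support of $y-su$ is smaller than $\alpha$, and $(A(y-su))_\alpha\le0$. By minimality, $A(y-su)\le0$, and hence $(Au)_j>0$. By minimality again, $\supp u=\alpha$. If there were a null vector independent of $u$, adding a suitable multiple of it to $u$ would give a nonzero nonnegative null vector with smaller support. We have just seen that this is impossible.

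\smallskip
\noindent\textbf{Step 2:} \emph{$Au\ge0$.}

Suppose that $(Au)_l<0$, so that $l\notin\alpha$. Put $c=-(Au)_l/e^Tu>0$. The vector $-(Ae_l)_\alpha-ce$ is orthogonal to $u_\alpha$, so by Step 1 it equals $A_{\alpha\alpha}v$ for some $v$. For small $\varepsilon>0$, the vector $y'=u+\varepsilon(v+e_l)$ is nonnegative with support $\alpha\cup\{l\}$, and
\[
(Ay')_\alpha=-\varepsilon ce<0,\qquad (Ay')_l<0,\qquad (Ay')_j>0 .
\]
This contradicts $A\in\Ero$.

\smallskip
\noindent\textbf{Step 3:} \emph{Lemma~\ref{lem:trap} applies with $u$ in place of $y$.}

Let $(t,z)\in\Sigma$ and $g=(-Ae_j+te+Az)_\alpha\ge0$. Then $u_\alpha^Tg\le t\,e^Tu$. Since $u_\alpha>0$, we get $\|g\|=O(t)$, and so $\|A_{\alpha\alpha}z_\alpha\|=O(1+t)$, with constants independent of $(t,z)$. Write $z=\mu u+v$, where $\mu=u^Tz/u^Tu\ge0$. Then $v_\alpha$ is orthogonal to the null space of $A_{\alpha\alpha}$, so $\|v\|=O(1+t)$. By Step 2, $Az\ge Av$, which gives the required bound.

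\smallskip
Thus the algorithm ends on a ray for some feasible $q$ and some $d>0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:coNP}
Deciding whether a symmetric rational matrix is processable is co-NP-complete.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:symmetric}, a negative answer is certified by a pair $(\alpha,j)$ for which the linear system $y\in Y(A_{\alpha\alpha})$, $(A^Ty)_j\ge1$ is consistent.

For hardness, let $G$ be the adjacency matrix of a graph with independence number $\nu$, and let $r\ge1$ be an integer. By the Motzkin--Straus theorem \cite{MS}, the minimum of $x^T(I+G)x$ on the unit simplex is $1/\nu$. So $C=r(I+G)-ee^T$ is strictly copositive if and only if $\nu<r$. For symmetric matrices, strict copositivity is equivalent to strict semimonotonicity \cite[Section 3.9]{CPS}. Put $A=\begin{bmatrix}C&e\\e^T&1\end{bmatrix}$. The last entry of $Ay$ is positive for every $0\ne y\ge0$. Hence $A\in\Er$ if and only if $C\in\mathbf{E}$, that is, if and only if $\nu<r$.
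\end{proof}

\begin{remark}\label{rem:open}
In general, the processable matrices lie strictly between $\Er$ and $\Ero$. Consider
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\quad\text{and}\quad B=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The matrix $A$ is in $\mathbf{E_0}\cap\mathbf{L_2}$, and so is processable, but it is not in $\Er$. The matrix $B$ is in $\Ero$, but the feasible problem with $q=(-1,1)^T$ has no solution. Our results do not decide processability for the nonsymmetric matrices in $\Ero$ that belong neither to $\Er$ nor to $\mathbf{L_2}$. Each of these has a vanishing principal minor, and the algorithm can fail on it only through a level ray. Nor do we characterize the matrices that are processed with one prescribed covering vector.
\end{remark}

\section{Semimonotone Matrices of Exact Order $k$}\label{sec:exact}

In this section, we apply the preceding theorems to the classes that motivated them.

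\begin{definition}[\cite{CD}]
A matrix $A\in\R^{n\times n}$ is \emph{(strictly) semimonotone of exact order $k$} if its (strictly) semimonotone principal submatrices are exactly those of order at most $n-k$. The class is denoted by $\mathbf{E_{0_k}}$ (resp., $\mathbf{E_k}$).
\end{definition}

\begin{example}
Let $n\ge3$. Let $A$ have unit diagonal, $a_{12}=a_{21}=\frac12$, and all other entries equal to $-\frac9{10}$. Its principal submatrices of order $2$ are positive definite. A principal submatrix of order $3$ maps $(1,1,\frac{17}{10})^T$ to a negative vector if it involves both indices $1$ and $2$, and it maps $e$ to a negative vector otherwise. So $A\in\mathbf{E_{0_k}}\cap\mathbf{E_k}$ with $k=n-2$. Thus matrices outside $\mathbf{Z}$ occur for every $k\ge1$.
\end{example}

Call a matrix \emph{generic} if all its minors are nonzero. We need the sign pattern of the inverse predicted in \cite[Conjecture 3.12]{CD}, but only for generic matrices. For the different notion of exact order defined by the signs of principal minors, inverses and degrees were studied in \cite{MPS94,Sridhar}.

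\begin{lemma}\label{lem:inverse}
Let $n\ge3$, and let $A\in\R^{n\times n}$ be a generic $\mathbf{E_{0_2}}$-matrix. Then $B=A^{-1}$ has positive diagonal entries and negative off-diagonal entries.
\end{lemma}

\begin{proof}
By genericity, $B$ has no zero entry. Let $A_{(j)}$ be obtained from $A$ by deleting row and column $j$. It is almost semimonotone, so $A_{(j)}^{-1}<0$ by Theorem~\ref{thm:TW} and genericity. Hence $-e$ is not feasible for $A_{(j)}$, and $\deg A_{(j)}=0$. By \eqref{eq:positiveq}, the solutions of LCP$(e,A_{(j)})$ are $0$ and $-A_{(j)}^{-1}e$. Theorem~\ref{thm:degree}(c) now gives $\det A_{(j)}<0$. So every $b_{jj}=\det A_{(j)}/\det A$ has the sign $s=-\sgn\det A$.

Let $q>0$ and $u=Bq$. From $Au=q$ and $A_{(j)}^{-1}<0$, we obtain
\begin{equation}\label{eq:star}
u_j=0\quad\Longrightarrow\quad u_l<0\ \text{ for all } l\ne j .
\end{equation}
Suppose that $u$ has no zero entry. By \eqref{eq:positiveq}, a nonzero solution $z=Bw-u$ of LCP$(q,A)$ has at least $n-1$ positive entries. There is a solution with full support exactly when $u<0$. The only candidate whose support omits just $j$ is positive on that support, since $A_{(j)}^{-1}<0$, and it has $w=(u_j/b_{jj})e_j$. It is a solution exactly when $su_j>0$. Therefore
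\begin{equation}\label{eq:count}
\deg A=1-|\{j: su_j>0\}|-s\chi ,
\end{equation}
where $\chi=1$ if $u<0$, and $\chi=0$ otherwise.

We claim that $Bq<0$ for some $q>0$. If row $j$ of $B$ has entries of both signs, then $u_j=0$ for some $q>0$, and the claim follows from \eqref{eq:star} after a small change of $q$. Otherwise all entries of $B$ have the sign $s$, and we need only exclude $B>0$. In that case \eqref{eq:count} gives $\deg A=1-n\le-2$. But every solution of LCP$(-Ae,A)$ satisfies $z=e+Bw>0$, so $z=e$ is the only one and $|\deg A|=1$. This contradiction proves the claim.

The claim applies to $A^T$ as well, and gives $y>0$ with $A^Ty<0$. So $-e$ is not feasible for $A$, and $\deg A=0$. Fix $q>0$ with $Bq<0$. If $s=-1$, then \eqref{eq:count} gives $\deg A=2-n\ne0$. Hence $s=1$.

Finally, suppose that $b_{lj}>0$ for some $l\ne j$. Along the segment from $q$ to $e_j$, the affine functions $u_j$ and $u_l$ both pass from negative to positive values. At the later of their zeros, one of them vanishes and the other is nonnegative. This point of the segment is a positive vector, so \eqref{eq:star} is contradicted.
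\end{proof}

The next theorem extends \cite[Corollary 3.5]{CD}, which gives the $\mathbf{Q_0}$-property for $n=3$ and $k=2$.

\begin{theorem}\label{thm:exact}
Let $A\in\R^{n\times n}$ and $1\le k<n$. Then the following hold:
\begin{itemize}
\item[(a)] If $A\in\mathbf{E_{0_k}}$, then $A\in\Ero\cap\mathbf{R_0}$, and $A^Ty<0$ for some $y\ge0$.
\item[(b)] If $A\in\mathbf{E_k}$, then $A\in\Er$.
\end{itemize}
In both cases $A$ is processable, and hence is a $\mathbf{Q_0}$-matrix.
\end{theorem}

\begin{proof}
$(a)$. Put $m=n-k+1\ge2$, and assume first that $A$ is generic. If $|\alpha|=m$, then $A_{\alpha\alpha}$ is almost semimonotone, so the vectors $y^{\alpha,i}$ of \eqref{eq:yai} are positive on $\alpha$. We claim that
\begin{equation}\label{eq:outside}
(A^Ty^{\alpha,i})_j<0\qquad\text{for all } j\notin\alpha .
\end{equation}
Indeed, let $\beta=\alpha\cup\{j\}$ and $c=(A^Ty^{\alpha,i})_j$. Then $A_{\beta\beta}^T$ is a generic $\mathbf{E_{0_2}}$-matrix of order $m+1\ge3$. If $B$ is its inverse, then $y^{\alpha,i}=B(ce_j-e_i)$. The $j$th entry of this vector is zero, so $c=b_{ji}/b_{jj}<0$ by Lemma~\ref{lem:inverse}.

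Now let $|\rho|\ge m$. We show that the vectors $y^{\alpha,i}$ with $\alpha\subseteq\rho$ and $|\alpha|=m$ generate the cone $Y(A_{\rho\rho})$. Rescale them to lie in the polytope $\{y\in Y(A_{\rho\rho}): e^Ty=1\}$. By \eqref{eq:outside}, the inequalities that are tight at $y^{\alpha,i}$ are exactly
\[
(A^Ty)_l\le0\quad(l\in\alpha\setminus\{i\})\qquad\text{and}\qquad y_j\ge0\quad(j\in\rho\setminus\alpha).
\]
These $|\rho|-1$ constraints are linearly independent. So $y^{\alpha,i}$ is a vertex, and each edge at it is obtained by releasing one of them. If the constraint indexed by $l$ is released, the others are tight at the vertex $y^{\alpha,l}$. If the constraint indexed by $j$ is released, the others are tight at the vertex $y^{\alpha',j}$, where $\alpha'=(\alpha\setminus\{i\})\cup\{j\}$. Thus our family of vertices contains all neighbors of its members. Since the graph of a polytope is connected, it contains every vertex.

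By \eqref{eq:outside}, it follows that $Y(A_{\rho\rho})\subseteq Y(A)$ whenever $|\rho|\ge m$. If $0\ne y\ge0$ and $A^Ty$ is negative on $\rho=\supp y$, then $A_{\rho\rho}\notin\mathbf{E_0}$ by Theorem~\ref{thm:TW}. So $|\rho|\ge m$, and $y\in Y(A)$. Hence $A\in\Ero$.

Next, let $A\in\mathbf{E_{0_k}}$ be arbitrary. For small $\varepsilon>0$, the principal submatrices of $A+\varepsilon I$ of order $m-1$ are in $\mathbf{E}$, and those of order $m$ are not in $\mathbf{E_0}$. These conditions are open, so $A$ is a limit of generic $\mathbf{E_{0_k}}$-matrices. As $\Ero$ is closed, $A\in\Ero$.

For $|\alpha|=m$, the vector $y^\alpha=\sum_{i\in\alpha}y^{\alpha,i}$ is nonnegative by Theorem~\ref{thm:TW}, and $(A^Ty^\alpha)_\alpha=-e$. Hence $A^Ty^\alpha\le0$. The sum $y$ of all the $y^\alpha$ satisfies $A^Ty<0$. Consequently $x\ge0$ and $Ax\ge0$ imply $x=0$, and $A\in\mathbf{R_0}$. By Theorem~\ref{thm:main}, $A$ is processable.

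\smallskip
$(b)$. For small $\varepsilon>0$, the principal submatrices of $A-\varepsilon I$ of order $m-1$ remain in $\mathbf{E}$, and those of order $m$ are not in $\mathbf{E_0}$. So $A-\varepsilon I\in\mathbf{E_{0_k}}\subseteq\Ero$. Proposition~\ref{prop:basic}(b) gives $A\in\Er$, and Theorem~\ref{thm:sufficient}(a) applies.
\end{proof}

\begin{remark}
The range of $k$ cannot be enlarged. The matrix $B$ of Remark~\ref{rem:open} has exact order $0$, the matrix $B$ of Example~\ref{ex:small} has exact order $n=2$, and neither is processable.
\end{remark}

For exact order $0$, deciding the solvability of an LCP is NP-complete, since this is already so for $\mathbf{P_0}$-matrices \cite{KMNY}. Our last result shows that every fixed positive exact order is tractable.

\begin{theorem}\label{thm:two}
Let $A\in\R^{n\times n}$ be an $\mathbf{E_{0_k}}$-matrix, where $1\le k<n$, and let $q$ be feasible. Then the following hold:
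\begin{itemize}
\item[(a)] LCP$(q,A)$ has a solution $z$ with at most $n-k$ positive entries.
\item[(b)] LCP$(q,A)$ has a solution for which $w=q+Az$ has at most $k-1$ positive entries.
\item[(c)] If $q$ is strictly feasible, then every solution has exactly one of these two properties. In particular, there are at least two solutions.
\end{itemize}
Consequently, for each fixed $k\ge1$, LCPs with rational data and an $\mathbf{E_{0_k}}$-matrix can be solved in polynomial time.
\end{theorem}

\begin{proof}
We begin with (c). Every solution has at least one of the two properties, because $z$ and $w$ have disjoint supports. Suppose that it has both. Then there is a set $\alpha$ of size $n-k+1$ with $w_\alpha=0$ that properly contains $\supp z$. Choose $i\in\alpha\setminus\supp z$, and put $y=y^{\alpha,i}$, so that $0\neq y\ge0$. With $y^\alpha$ as in the preceding proof, $A^T(y+\varepsilon y^\alpha)$ is negative on $\alpha$ for every $\varepsilon>0$. Since $A\in\Ero$, letting $\varepsilon\to0$ gives $y\in Y(A)$. But $y^Tq=y^Tw-z^TA^Ty=0$, so $q$ is not strictly feasible.

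To prove (a) and (b), recall that $A^Ty<0$ for some $y\ge0$. Hence $\deg A=0$, and the part of $\Gamma(q,e)$ with $t\le T$ is compact for each $T$. Choose $T>0$ with $q+Te>0$, and let $0<t_0<T$. By (c), the two properties divide the part of $\Gamma(q,e)$ with $t_0\le t\le T$ into two disjoint compact sets. Enclose these in disjoint bounded open subsets $U_a$ and $U_b$ of $[t_0,T]\times\R^n$.

By homotopy invariance, the Brouwer degree of $z\mapsto\min(z,q+te+Az)$ on the $t$-section of $U_a$ is independent of $t$, and the same holds for $U_b$. At $t=T$, the only solution in $U_a$ is $z=0$, by \eqref{eq:positiveq}, and the map is the identity near it. So the degree on $U_a$ is $1$, and the degree on $U_b$ is $\deg A-1=-1$. Solutions of both kinds therefore exist at $t=t_0$. Letting $t_0\to0$ and using compactness proves (a) and (b).

By (b), a feasible problem is solved by examining the linear systems
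\[
z\ge0,\qquad w=q+Az\ge0,\qquad z_\beta=0,\qquad w_{\bar\beta}=0
\]
for the $O(n^{k-1})$ sets $\beta$ with $|\beta|\le k-1$. If all of them are inconsistent, then $q$ is infeasible.
\end{proof}

\end{document}
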